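\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\N}{\hat{\cal N}}

\begin{document}

\title{Codes from Independent Universal Hashing Attain the
Gilbert-Varshamov Bound Only over Prime-Power Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniformly random codes have their distance threshold at half the
Gilbert-Varshamov bound, while random linear codes have it at the bound
itself. We ask whether anything other than linearity can produce this
gain. Fix an alphabet of size $q$, and consider all random encoders whose
coordinates are independent and identically distributed, with any two
messages colliding in a coordinate with probability at most $1/q+o(1)$.
No expurgation is allowed. If $q$ is not a prime power, we prove that, at
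every relative distance, the threshold rate of such an ensemble is at
most $\theta_q$ times the Gilbert-Varshamov bound, where $\theta_q<1$
depends only on~$q$. For prime powers we characterize attainment of the
bound, up to passing to a message set of the same rate, by approximate
linearity over the prime field after relabeling the symbols.
\end{abstract}

\section{Introduction}

Fix an alphabet $F$ of $q\ge2$ symbols and a number $\delta$ with
$0<\delta<1-q^{-1}$. By the greedy argument of Gilbert \cite{Gil}, there
are long codes over $F$ with relative distance $\delta$ and rate
approaching the {\em GV-bound} $r_\delta$. This holds for every~$q$.
When $F$ is a finite field, the same parameters are obtained by drawing a
generator matrix at random; see Varshamov \cite{V} and Pierce \cite{P}.

Drawing the codewords independently is much less effective.
Barg and Forney \cite{BF} showed for $q=2$ that it reaches only the rate
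$\frac12r_\delta$. Fan, Ling, Liu, Shen and Xing \cite{FLLSX} treated both
models by means of cumulative enumerators, which count light codewords or
close pairs of codewords. They located very sharp thresholds at $r_\delta$
for linear codes over any finite field, and at $\frac12r_\delta$ for
arbitrary codes over any alphabet. In their results the full GV-bound thus
appears only when $q$ is a prime power. Is this a limitation of the two
models, or of random coding? For instance, is there a substitute for the
random linear code over six symbols?

The two models have a common form. Each coordinate of the encoder is a
random map from the messages to $F$. These maps are independent and
identically distributed, and two given messages receive the same symbol
with probability~$1/q$. In other words, the coordinates are drawn from a
universal hash family in the sense of Carter and Wegman \cite{CW}. We
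allow collision probabilities up to $1/q+o(1)$ and call the resulting
models {\em universal ensembles}. They include the random puncturings,
with replacement, of all codes of relative distance $1-1/q-o(1)$, linear
or not. A single pair of codewords behaves in essentially the same way in
the two classical models, so the factor of two between their thresholds
comes from the dependence among different pairs.

The closest earlier work starts from a prescribed algebraic structure.
Guruswami and Mosheiff \cite{GM} proved that random puncturings of
low-bias {\em linear} codes share the local properties of random linear
codes, and they noted that their theorem fails for some nonlinear mother
codes. Como \cite{C} compared the typical distances of group codes and
binary coset codes on the 8-PSK channel. Forney \cite{Fo} showed that
group codes in the Hamming metric gain nothing from groups which are not
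elementary abelian. We know of no earlier result which deduces algebraic
structure from the position of the threshold.

In this paper we prove two such results. First, if $q$ is not a prime
power, there is a constant $\theta_q<1$ such that, for every $\delta$,
a universal ensemble of rate above $\theta_qr_\delta$ has relative
distance greater than $\delta$ with exponentially small probability
(Theorem 4.1). Hence a universal ensemble attaining the GV-bound exists
if and only if $q$ is a prime power. Second, a universal ensemble attains
the GV-bound on some message set of the same rate if and only if, at every
fixed multiple of the length, it is with high probability linear in a weak
sense (Theorem~4.2). This means that a set of messages of nearly full rate
is encoded into a code of nearly the same rate which becomes linear over
the prime field after the symbols in each coordinate are relabeled. We do
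not determine the best value of $\theta_q$; examples show that it is at
least $\max\{\log_32,\,1-\log_q2\}$.

The proofs have two parts. A second moment estimate for a portion of the
cumulative distance enumerator shows that an ensemble near the GV-bound
has few {\em agreement patterns}, that is, few different sets of
coordinates on which two codewords agree. From a code with few patterns
we then construct an approximate group of isometries, and we show that a
large part of it is elementary abelian and regular on most coordinates.
The passage from coincidences among pairs to isometries is in the spirit
of Elekes and Sharir \cite{ES}. The last step is an approximate
counterpart of Forney's observation, carried out by the orbit-stabilizer
counting familiar from growth in groups \cite{He,Mu}.

Section 2 contains the definitions and the results that we quote.
Section 3 proves the structure theorem for codes with few patterns, and
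Section 4 applies it to random codes. Section 5 concludes.

\section{Universal ensembles and the GV-bound}

The alphabet size $q$ is fixed throughout. Logarithms and Shannon
entropies $H(\cdot)$ are taken to the base $q$ unless another base is
indicated, and $d_H$ is the Hamming distance. We write
$$\textstyle
 D_q(\alpha\Vert\alpha')=\alpha\log\frac{\alpha}{\alpha'}
 +(1-\alpha)\log\frac{1-\alpha}{1-\alpha'},
$$
and we use the parameters
\begin{equation}\label{parameters}
 \delta\in(0,1-q^{-1}),\qquad r\in(0,1),\qquad
 r_\delta=D_q(1-\delta\Vert q^{-1}).
\end{equation}
The GV-bound $r_\delta$ decreases continuously from $1$ to $0$, and its
inverse function is the GV-distance $\delta_r$. By Stirling's formula,
if $\alpha_n\to1/q$ then
\begin{equation}\label{binom}
 \Pr\big({\rm Bin}(n,\alpha_n)\ge(1-\delta)n\big)=q^{-r_\delta n+o(n)}.
\end{equation}

Let $M$ be a finite set of messages, put $k=\log|M|$, and let $\mu$ be a
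probability distribution on the maps $f:M\to F$. For $\beta\ge0$, the
family $(M,\mu)$ is {\em $\beta$-universal} if
\begin{equation}\label{universal}
 \mu\{f\mid f(a)=f(b)\}\le q^{-1}+\beta\qquad
 \mbox{for all distinct }a,b\in M.
\end{equation}
Its {\em random encoder of length $m$} is
$$
 g_m:M\to F^m,\qquad g_m(a)=\big(f_1(a),\ldots,f_m(a)\big),
$$
where $f_1,\ldots,f_m$ are independent with distribution $\mu$.

A {\em universal sequence} is a sequence of such families with
$k\to\infty$ and $\beta\to0$. A {\em universal ensemble of rate $r$} is a
universal sequence, indexed by an infinite set of lengths $n$, for which
$k/n\to r$. We suppress the index. The {\em cumulative distance
enumerator} $\N(\delta)$ of the ensemble is the number of $2$-subsets
$\{a,b\}$ of $M$ with $d_H(g_n(a),g_n(b))\le\delta n$, and its
{\em relative distance} is
$$\textstyle
 \Delta=\frac1n\min\limits_{a\ne b}d_H\big(g_n(a),g_n(b)\big).
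$$
By (\ref{binom}) and (\ref{universal}),
\begin{equation}\label{first}
 \Pr(\Delta\le\delta)\le\E\,\N(\delta)\le q^{(2r-r_\delta)n+o(n)}.
\end{equation}
Changing one $f_i$ changes $\Delta$ by at most $1/n$. The bounded
differences inequality \cite{McD} therefore gives
\begin{equation}\label{conc}
 \Pr\big(|\Delta-\E\Delta|\ge\eta\big)\le2e^{-2\eta^2n}\qquad(\eta>0).
\end{equation}
We say that the ensemble {\em attains the GV-bound} if
$\E\Delta\to\delta_r$. By (\ref{conc}), this is the same as
$\Delta\to\delta_r$ in probability.

\medskip{\bf Remark 2.1.}~
The uniform distribution on all maps, and the uniform distribution on the
linear forms of a vector space over $F$, are $0$-universal. They give the
ensembles of \cite[Remarks 4.5 and 3.3]{FLLSX}. If $M$ is a code of
relative distance at least $1-q^{-1}-\beta$ and $f$ reads a uniformly
random coordinate, then the family is $\beta$-universal and $g_n$ is a
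random puncturing in the sense of \cite{GM}.

\medskip
The following is a form of the Johnson bound, with its usual proof.

\medskip{\bf Lemma 2.1.}~ {\it
Let $\omega$ be a random element of a finite set, and let
$f_\omega:M\to F$ have a $\beta$-universal distribution. Let
$\varphi(\omega,s)\in[-1,1]$ satisfy $\sum_{s\in F}\varphi(\omega,s)=0$
for every $\omega$. If $\tau>0$ and $2q\beta\le\tau^2$, then at most
$2q/\tau^2$ messages $b$ satisfy
$\E\,\varphi(\omega,f_\omega(b))\ge\tau$.}

\medskip{\bf Proof.}~
Use the inner product
$\langle v,v'\rangle=\E\sum_sv(\omega,s)v'(\omega,s)$, and put
$v_b(\omega,s)={\bf 1}[f_\omega(b)=s]-q^{-1}$. Then
$\|v_b\|^2\le1$, $\|\varphi\|^2\le q$,
$\langle v_b,v_{b'}\rangle\le\beta$ for $b\ne b'$, and
$\langle\varphi,v_b\rangle=\E\,\varphi(\omega,f_\omega(b))$.
If $N$ messages satisfy the inequality, summing their vectors and applying
Cauchy's inequality gives $N^2\tau^2\le q(N+\beta N^2)$.
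Hence $N\le2q/\tau^2$. \qed

\medskip
We quote two results from additive combinatorics. The first is Tao's
noncommutative Balog-Szemer\'edi-Gowers theorem
\cite[Theorems 5.2 and 4.6]{T}, applied to $X^{-1}$ and $Y$. Its
hypothesis implies $|X|\le K^2|Y|$, which lets us express the conclusion
in terms of $Y$ alone.

\medskip{\bf Lemma 2.2.}~ {\it
There is an absolute constant $c$ with the following property. Let $X,Y$
be non-empty subsets of a finite group, and let $K\ge2$. Suppose that
$x^{-1}y=x'^{-1}y'$ has at least $(|X||Y|)^{3/2}/K$ solutions with
$x,x'\in X$ and $y,y'\in Y$. Then there are a set $\Lambda=\Lambda^{-1}$
and an element $v$ such that $|Y\cap\Lambda v|\ge K^{-c}|Y|$, and the
product sets satisfy $|\Lambda^j|\le K^{cj}|Y|$ for all $j\ge1$.}

\medskip
The second is the polynomial Freiman-Ruzsa theorem of Gowers, Green,
Manners and Tao \cite[Theorem 1.1]{GGMT}. We need it for linearity, but
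not for the conclusion that $q$ is a prime power.

\medskip{\bf Lemma 2.3.}~ {\it
For each prime $p$ there is a constant $c_p$ such that every non-empty
$S\subseteq{\mathbb F}_p^N$ with $|S+S|\le K|S|$ is covered by at most
$(2K)^{c_p}$ cosets of a subspace of cardinality at most $|S|$.}

\medskip
When $q=p^\nu$, we call a code $V\subseteq F^m$ {\em linear up to
relabeling} if there are bijections $F\to{\mathbb F}_p^\nu$, one for each
coordinate, which carry $V$ onto an ${\mathbb F}_p$-subspace of
$({\mathbb F}_p^\nu)^m$.

\section{Codes with few agreement patterns}

The codes in this section are not random. We fix constants
\begin{equation}\label{gamma}
 0<\gamma\le\frac1{4q^2\,q!},\qquad L=\frac{2q}{\gamma^2},
\end{equation}
and call a subset of $[m]=\{1,\ldots,m\}$ {\em large} if it has at least
$q\gamma m$ elements. The {\em agreement pattern} of two words
$a,b\in F^m$ is
$$
 e(a,b)=\{i\in[m]\mid a_i=b_i\}.
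$$
We consider a sequence of codes $A\subseteq F^m$, with $m\to\infty$,
$|A|=q^k$ and $\liminf k/m>0$, subject to three conditions.

\begin{itemize}
\item[(A1)] Distinct codewords agree in at most
$\big(\frac1q+\frac{\gamma^2}{2q}\big)m$ coordinates.
\item[(A2)] In all but $o(m)$ coordinates, every symbol occurs in at least
$|A|/(2q)$ codewords.
\item[(A3)] If $a,b$ are independent and uniform in $A$, then
$H\big(e(a,b)\big)\le k+o(m)$.
\end{itemize}

A linear code satisfies (A3), because $e(a,b)$ depends only on $a-b$.
The result of this section is a converse.

\medskip{\bf Theorem 3.1.}~ {\it
Let $A$ be a sequence of codes as above, satisfying {\rm(A1)--(A3)}. Then
$q$ is a prime power. Moreover, for all sufficiently large $m$ there are a
set $I\subseteq[m]$ with $|I|\ge(1-3q\gamma)m$ and a code
$V\subseteq F^I$, linear up to relabeling, such that $|V|\le q^{k+o(m)}$
and at least $q^{k-o(m)}$ codewords of $A$ have their restrictions to $I$
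in~$V$.}

\medskip
We begin with the only consequence of (A1) that will be used.

\medskip{\bf Lemma 3.1.}~ {\it
Let $J\subseteq[m]$, and let $S_i$ be a proper subset of $F$ for each
$i\in J$. All but at most $L$ codewords $b$ satisfy
$$
 \big|\{i\in J\mid b_i\notin S_i\}\big|>|J|/q-\gamma m.
$$
In particular, if $J$ is large, then at most $L$ codewords have
$b_i\in S_i$ for all $i\in J$.}

\medskip{\bf Proof.}~
Put $\varphi(i,s)={\bf 1}[s\in S_i]-|S_i|/q$ for $i\in J$, and
$\varphi(i,s)=0$ otherwise. Since $1-|S_i|/q\ge1/q$, a codeword violating
the inequality has $\frac1m\sum_i\varphi(i,b_i)\ge\gamma$. Apply
Lemma 2.1 with $\tau=\gamma$ and with $\omega$ a uniformly random
coordinate. \qed

\medskip
Let $\Gamma=\Sym(F)^m$ act on $F^m$ coordinatewise. The {\em shape} of a
tuple $\bar a=(a^1,\ldots,a^t)$ of words is the array
$\sigma(\bar a)=\big(e(a^j,a^l)\big)_{j<l}$. Two tuples have the same
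shape exactly when they lie in the same $\Gamma$-orbit. Call a shape
{\em good} if $e(a^1,a^j)$ is large for every $j\ge2$. By Lemma 3.1 with
$S_i=\{a^1_i\}$,
\begin{equation}\label{fibre}
 \big|\{\bar a\in A^t\mid\sigma(\bar a)=\sigma,\ a^1=a\}\big|\le L^{t-1}
 \qquad(\sigma\mbox{ good},\ a\in A).
\end{equation}

\medskip{\bf Lemma 3.2.}~ {\it
Fix $t\ge2$ and let $\bar a$ be uniform in $A^t$. Then $\sigma(\bar a)$ is
good with probability at least $1-tL/|A|$, and
$H\big(\sigma(\bar a)\big)=(t-1)k+o(m)$.}

\medskip{\bf Proof.}~
Let $a,b,c$ be independent uniform codewords. Apply Lemma 3.1 with
$S_i=F\setminus\{a_i\}$, first on $[m]$ and then on $e(a,b)$. With
probability at least $1-L/|A|$ we have $|e(a,b)|>m/q-\gamma m$. With
probability at least $1-2L/|A|$, the set $J=e(a,b)\cap e(a,c)$ has more
than $m/q^2-2\gamma m$ elements. Sets of these sizes are large by
(\ref{gamma}). This proves the first assertion. Together with
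(\ref{fibre}), it gives $H(\bar a\mid\sigma(\bar a))\le k+o(m)$, and hence
$H(\sigma(\bar a))\ge(t-1)k-o(m)$.

For the reverse inequality, let $P$ be the distribution of $e(b,c)$.
For a fixed large set $J_0$, Lemma 3.1 gives
$\sum_{e\supseteq J_0}P(e)\le L/|A|$. Define
$$
 Q(e\mid J_0)=\begin{cases}
  {\bf 1}[e\supseteq J_0]\,P(e)|A|/L, & J_0\mbox{ large};\\
  P(e), & \mbox{otherwise}.\end{cases}
$$
Then $\sum_eQ(e\mid J_0)\le1$. We always have $e(b,c)\supseteq J$, so
Gibbs' inequality and (A3) yield
\begin{align*}
 H\big(e(b,c)\mid J\big)&\le-\E\log Q\big(e(b,c)\mid J\big)\\
 &=H\big(e(b,c)\big)-(k-\log L)\Pr(J\mbox{ is large})\le o(m).
\end{align*}
Thus each $e(a^j,a^l)$ with $2\le j<l$ has entropy $o(m)$ given
$e(a^1,a^j)$ and $e(a^1,a^l)$. The $t-1$ patterns $e(a^1,a^j)$ have joint
entropy at most $(t-1)k+o(m)$ by (A3), and the lemma follows. \qed

\medskip
The second step converts this information on shapes into an approximate
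group of isometries.

\medskip{\bf Lemma 3.3.}~ {\it
There are sets $T\subseteq\Lambda=\Lambda^{-1}\subseteq\Gamma$ and a word
$u\in F^m$ such that:

{\rm(i)} $|T|\ge q^{k-o(m)}$, and $|\Lambda^j|\le q^{k+o(m)}$ for every
fixed $j$;

{\rm(ii)} the map $x\mapsto xu$ sends $T$ into $A$, and its fibres in $T$
have size at most $q^{o(m)}$.}

\medskip{\bf Proof.}~
Fix $t\ge2$ for the moment. Choose a representative tuple $\bar u_\sigma$
of each shape $\sigma$. For each $\bar a\in A^t$ of shape $\sigma$, choose
$x(\bar a)\in\Gamma$ with $x(\bar a)\bar u_\sigma=\bar a$. Let $X_\sigma$
be the set of elements so chosen; it is in bijection with the tuples of
shape $\sigma$ in~$A^t$.

Let $\bar a,\bar b$ be independent and uniform in $A^t$, with shapes
$\sigma,\sigma'$, and put $x=x(\bar a)$ and $y=x(\bar b)$. Given
$(\sigma,\sigma')$, these elements are independent and uniform in
$X_\sigma$ and $X_{\sigma'}$. By Lemma 3.2,
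\begin{equation}\label{size}
 \E\log|X_\sigma|=H(\bar a\mid\sigma)=k+o(m).
\end{equation}
We always have $\log|X_\sigma|\le tk$. By (\ref{fibre}), we have
$\log|X_\sigma|\le k+t\log L$ outside an event of exponentially small
probability. So (\ref{size}) and Markov's inequality show that
$(\log|X_\sigma|-k)/m\to0$ in probability.

Let $\sigma''$ be the shape of the $2t$-tuple $(\bar a,\bar b)$. It
determines $\sigma$ and $\sigma'$, as well as the set of coordinates in
which both $\bar a$ and $\bar b$ display all $q$ symbols. In such a
coordinate $i$ it also determines the permutation $(x^{-1}y)_i$, because
$$
 (x^{-1}y)_i\,(u^j_{\sigma'})_i=(u^l_\sigma)_i\iff b^j_i=a^l_i.
$$
By (A2), the expected number of other coordinates is at most
$2q(1-\frac1{2q})^tm+o(m)$. Hence
$H(x^{-1}y\mid\sigma'')\le\varepsilon_tm+o(m)$, where
$\varepsilon_t=2q(1-\frac1{2q})^t\log(q!)$. Applying Lemma 3.2 to both $t$
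and $2t$, we obtain
\begin{align}
 H(x^{-1}y\mid\sigma,\sigma')
 &\le H(\sigma'')-H(\sigma)-H(\sigma')+\varepsilon_tm+o(m)\notag\\
 &=k+\varepsilon_tm+o(m).\label{doubling}
\end{align}
For a particular pair of shapes, let $D(\sigma,\sigma')$ be the entropy of
$x^{-1}y$ given that pair, minus
$\frac12\log(|X_\sigma||X_{\sigma'}|)$. A product of independent group
elements has at least the entropy of either factor, so $D\ge0$. By
(\ref{size}) and (\ref{doubling}), $\E D\le\varepsilon_tm+o(m)$.

Now let $t$ tend to infinity sufficiently slowly with $m$. Then
$L^t=q^{o(m)}$ and $\E D=o(m)$. By Markov's inequality we can select good
shapes $\sigma,\sigma'$ such that $D(\sigma,\sigma')=o(m)$ and both
$X=X_\sigma$ and $Y=X_{\sigma'}$ have size $q^{k+o(m)}$. A distribution of
entropy $h$ has collision probability at least $q^{-h}$. Therefore the
equation $x^{-1}y=x'^{-1}y'$ has at least
$(|X||Y|)^{3/2}q^{-D(\sigma,\sigma')}$ solutions.

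Take $\Lambda$ and $v$ from Lemma 2.2 with $K=q^{o(m)}$, and put
$T=Yv^{-1}\cap\Lambda$ and $u=vu^1_{\sigma'}$. Then (i) holds. For
$y=x(\bar b)\in Y$ we have $yv^{-1}u=b^1$, so (ii) follows from
(\ref{fibre}). \qed

\medskip
We keep $T$, $\Lambda$ and $u$ for the rest of the section. Call a
subgroup $G=\prod_iG_i$ of $\Gamma$ {\em thin} if the set of $i$ for which
$G_i$ is intransitive on $F$ is large. The count in the next proof is
standard; cf.\ \cite[Corollary 6]{Mu}.

\medskip{\bf Lemma 3.4.}~ {\it
For each fixed $j$ we have $|\Lambda^j\cap G|\le q^{o(m)}$, uniformly over
all thin subgroups $G$.}

\medskip{\bf Proof.}~
For $x\in\Gamma$, the set $xGu$ is the product of the sets $x_iG_iu_i$,
and these are proper subsets of $F$ on a large set of coordinates. By
Lemma 3.1 it contains at most $L$ codewords. Lemma 3.3(ii) then gives
$|T\cap xG|\le q^{o(m)}$. So there is a set $T_0\subseteq T$ of at least
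$q^{k-o(m)}$ elements lying in distinct left cosets of $G$. Consequently
$$
 |T_0|\cdot|\Lambda^j\cap G|=|T_0(\Lambda^j\cap G)|
 \le|\Lambda^{j+1}|\le q^{k+o(m)},
$$
as required. \qed

\medskip
The third step produces commutativity. An element which is trivial on a
large set of coordinates has all its conjugates in one thin subgroup, so
it must commute with many elements.

\medskip{\bf Lemma 3.5.}~ {\it
For all sufficiently large $m$ there are a set $W\subseteq T$ with
$|W|\ge q^{k-o(m)}$, a set $J\subseteq[m]$ with $|J|<2q\gamma m$, and
regular abelian subgroups $Z_i\le\Sym(F)$ for $i\notin J$, such that
$(w^{-1}w')_i\in Z_i$ for all $w,w'\in W$ and $i\notin J$.}

\medskip{\bf Proof.}~
We maintain an abelian subgroup $Z=\prod_iZ_i$ of $\Gamma$ and a set
$W\subseteq T$ of size at least $q^{k-o(m)}$ such that $W^{-1}W$
centralizes $Z$. Initially $Z$ is trivial and $W=T$. Let $J$ be the set of
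$i$ for which $Z_i$ is intransitive, and suppose that
$|J|\ge2q\gamma m$.

Take $x,x'$ independent and uniform in $W$, and put $y=x^{-1}x'$. Each
$y_i$ is the identity with probability at least $1/q!$. Thus, with
probability at least $1/(2\,q!)$, the element $y$ is the identity in at
least $m/(2\,q!)\ge q\gamma m$ coordinates. On the other hand, apply
Lemma 3.1 with $S_i=x_iZ_iu_i$ for $i\in J$. The codeword $x'u$ is one of
the exceptions with probability at most $Lq^{o(m)}/|W|=o(1)$. If it is not
an exception, then $y_i\notin Z_i$ in more than $\gamma m$ coordinates.
We can therefore fix $y\in W^{-1}W$ such that
$$
 \{i\mid y_i=1\}\mbox{ is large},\qquad
 |\{i\mid y_i\notin Z_i\}|>\gamma m.
$$

The conjugates $wyw^{-1}$, for $w\in W$, lie in $\Lambda^4$ and are
trivial wherever $y$ is trivial. By Lemma 3.4 they take at most $q^{o(m)}$
values. Replace $W$ by a largest fibre of $w\mapsto wyw^{-1}$, so that
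$W^{-1}W$ commutes with $y$. Replace each $Z_i$ by
$\langle Z_i,y_i\rangle$, which is abelian because $y$ centralizes $Z$.
The maintained properties still hold, and $|Z|$ has grown by a factor of
at least $2^{\gamma m}$.

The process stops after at most $\gamma^{-1}\log_2(q!)$ rounds, a number
independent of~$m$. At that point $|J|<2q\gamma m$ and
$|W|\ge q^{k-o(m)}$. A transitive abelian permutation group is regular and
equals its own centralizer, which gives the assertion. \qed

\medskip{\bf Proof of Theorem 3.1.}~
Take $W$, $J$ and $Z_i$ from Lemma 3.5, fix $w_0\in W$, and let $p$ be any
prime divisor of $q$. For $i\notin J$ the group $Z_i$ is abelian of order
$q$, so its $p$-th powers form a proper subgroup. A proper subgroup of a
regular group is intransitive. Hence the elements $(w_0^{-1}w)^p$, for
$w\in W$, lie in the intersection of $\Lambda^{2p}$ with a thin subgroup.
By Lemma 3.4, the map $w\mapsto(w_0^{-1}w)^p$ is constant on a set
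$W'\subseteq W$ with $|W'|\ge q^{k-o(m)}$.

Fix $w_1\in W'$. Put $G_i=\{z\in Z_i\mid z^p=1\}$ for $i\notin J$, and
$G_i=\Sym(F)$ for $i\in J$. As the $Z_i$ are abelian,
$$\textstyle
 w_1^{-1}W'\subseteq\Lambda^2\cap\prod_iG_i.
$$
Since $\liminf k/m>0$, Lemma 3.4 shows that $\prod_iG_i$ is not thin for
large $m$. Therefore the set $I$ of those $i\notin J$ for which $G_i$ is
transitive has at least $(1-3q\gamma)m$ elements. For $i\in I$ we have
$G_i=Z_i$, so $Z_i$ is an elementary abelian $p$-group of order $q$.
Thus $q=p^\nu$ for some $\nu$.

Let $\pi$ be the projection of $\Gamma$ onto the coordinates in $I$, and
put
$$\textstyle
 S=\pi(w_1^{-1}W')\subseteq\prod_{i\in I}Z_i\cong{\mathbb F}_p^{\nu|I|}.
$$
The kernel of $\pi$ is thin, so $|S|\ge q^{k-o(m)}$ by Lemma 3.4. Also
$|S|\le|S\cdot S|\le|\Lambda^4|\le q^{k+o(m)}$. By Lemma 2.3 there is a
subgroup $V_0$ with $|V_0|\le|S|$, one of whose cosets $zV_0$ contains at
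least $q^{k-o(m)}$ elements of $S$. For $i\in I$, the map
$v_i\mapsto(w_1)_iz_iv_iu_i$ is a bijection from $Z_i$ to $F$. The image
$V$ of $V_0$ under these bijections is linear up to relabeling. It
contains the restriction of $wu$ whenever $\pi(w_1^{-1}w)\in zV_0$. By
Lemma 3.3(ii), this accounts for at least $q^{k-o(m)}$ codewords of~$A$.
\qed

\section{Thresholds of universal ensembles}

We return to the random encoders of Section 2 and the parameters
(\ref{parameters}). A {\em full-rate subensemble} is obtained by
restricting the maps $f$ to subsets $M'\subseteq M$ with
$|M'|=|M|^{1-o(1)}$. The subsets are chosen before the encoder is drawn.
The main results are the following.

\medskip{\bf Theorem 4.1.}~ {\it
For every $q\ge2$ there is a constant $\theta_q\le1$, with $\theta_q<1$
whenever $q$ is not a prime power, such that for every
$\delta\in(0,1-q^{-1})$ and every universal ensemble of rate $r\in(0,1)$,
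$$
 \lim_{n\to\infty}\Pr(\Delta>\delta)=\begin{cases}
  1, & {\rm if}~~r<\frac12r_\delta;\\[3pt]
  0, & {\rm if}~~r>\theta_qr_\delta.\end{cases}
$$
In both cases the convergence is exponential in $n$.}

\medskip{\bf Theorem 4.2.}~ {\it
For a universal ensemble of rate $r\in(0,1)$, the following are
equivalent.

{\rm(a)} Some full-rate subensemble attains the GV-bound.

{\rm(b)} The number $q$ is a prime power, and for every fixed integer
$\ell\ge1$ and every $\eta>0$, with probability $1-o(1)$ there is a code
$V\subseteq F^{\ell n}$, linear up to relabeling, such that
$$
 |V|\le|M|^{1+\eta},\qquad |g_{\ell n}^{-1}(V)|\ge|M|^{1-\eta}.
$$}

For a pair $\bx=(a,b)\in M^2$, let $C_\bx=\{f\mid f(a)=f(b)\}$ be its
collision event. Define a pseudometric on $M^2$ by
$$
 \rho(\bx,\by)=\mu(C_\bx\,\triangle\,C_\by).
$$
We call $\bx$ {\em $\varepsilon$-rare} if at most $|M|^{1-\varepsilon}$
pairs $\by$ satisfy $\rho(\bx,\by)\le\varepsilon$. In the linear ensemble
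no pair is rare, since all $|M|$ translates of a pair have the same
collision event. Our first lemma says that rare pairs lower the threshold.
Its proof combines a weak second moment bound with concentration, a device
due to Frieze~\cite{Fr}.

\medskip{\bf Lemma 4.1.}~ {\it
A universal ensemble of rate $r$ satisfies $\limsup\E\Delta\le\delta$ in
each of the following cases:

{\rm(i)} $r\ge r_\delta$;

{\rm(ii)} for some fixed $\varepsilon\in(0,1]$, the proportion of
$\varepsilon$-rare pairs is bounded away from zero and
$r\ge(1-\varepsilon/4)r_\delta$.}

\medskip{\bf Proof.}~
By Cauchy's inequality, the average of $\mu(C_\bx)$ over $M^2$ is at least
$1/q$. Put $\xi=(\beta+|M|^{-1})^{1/2}$. By (\ref{universal}) and Markov's
inequality, all but $o(|M|^2)$ pairs have distinct entries and satisfy
$\mu(C_\bx)\ge1/q-\xi$. Let $U$ be the set of these pairs; in case (ii),
keep only the $\varepsilon$-rare ones. Then $|U|=q^{2rn+o(n)}$, and
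$\mu(C_\bx)=1/q+o(1)$ uniformly on $U$.

Put $\alpha=1-\delta$. Let $B_\bx$ be the event that $f_i\in C_\bx$ for at
least $\alpha n$ indices $i\le n$, and let
$\N_U=\sum_{\bx\in U}{\bf 1}[B_\bx]$. Thus $\N_U$ counts the close pairs
that belong to $U$. By (\ref{binom}),
\begin{equation}\label{mean}
 \Pr(B_\bx)=q^{-r_\delta n+o(n)},\qquad
 \E\,\N_U=|U|\,q^{-r_\delta n+o(n)}.
\end{equation}

We need two bounds on $\Pr(B_\bx\cap B_\by)$ for $\bx,\by\in U$. Put
$$
 z=\frac{(q-1)\alpha}{1-\alpha}>1,\qquad \psi=\frac{z+q-1}{q},
 \qquad\mbox{so that}\quad z^{-\alpha}\psi=q^{-r_\delta}.
$$
Write $\chi_\bx$ for the indicator of $C_\bx$, and let
$\tau=\max\{\sqrt{2q\beta},1/n\}$. Call $\by$ {\em correlated} with $\bx$
if $\mu(C_\bx\cap C_\by)\ge\mu(C_\bx)/q+\tau$. If $\by$ is not correlated
with $\bx$, then
$$
 \E z^{\chi_\bx+\chi_\by}
 =\E\big(1+(z-1)\chi_\bx\big)\big(1+(z-1)\chi_\by\big)\le\psi^2+o(1).
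$$
The exponential Markov inequality gives, for such $\by$,
\begin{equation}\label{far}
 \Pr(B_\bx\cap B_\by)\le q^{-2r_\delta n+o(n)}.
\end{equation}
For arbitrary $\bx,\by\in U$, the identity
$st=\frac12(s^2+t^2)-\frac12(s-t)^2$ gives
$$\textstyle
 \E z^{(\chi_\bx+\chi_\by)/2}
 =\psi-\frac12(\sqrt z-1)^2\rho(\bx,\by)+o(1).
$$
The KL-divergence in natural units is at most the $\chi^2$-divergence, and
$(\sqrt z+1)^2\le2(z+q-1)$. Hence
$$
 r_\delta\ln q\le\frac{(q\alpha-1)^2}{q-1}
 =\frac{(q-1)(z-1)^2}{(z+q-1)^2}\le\frac{2(\sqrt z-1)^2}{\psi}.
$$
Using $1-s\le e^{-s}$ and the exponential Markov inequality again, we get
\begin{equation}\label{near}
 \Pr(B_\bx\cap B_\by)\le q^{-(1+\rho(\bx,\by)/4)r_\delta n+o(n)}.
\end{equation}

Next we count correlated pairs. Fix $\bx$ and $c\in M$, and apply
Lemma 2.1 with
$\varphi(f,s)=\chi_\bx(f)\big({\bf 1}[s=f(c)]-q^{-1}\big)$.
It shows that $(c,d)$ is correlated with $\bx$ for at most $2qn^2$
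messages $d$. So at most $q^{rn+o(n)}$ pairs are correlated with~$\bx$.

In case (ii), split the terms of $\E\,\N_U^2$ into three classes: the
uncorrelated ones, the correlated ones with $\rho>\varepsilon$, and the
remaining ones. Each $\bx$ occurs first in at most $|M|^{1-\varepsilon}$
terms of the last class. By (\ref{mean})--(\ref{near}),
$$
 \frac{\E\,\N_U^2}{(\E\,\N_U)^2}\le q^{o(n)}
 \Big(1+q^{((1-\varepsilon/4)r_\delta-r)n}
 +q^{(r_\delta-(1+\varepsilon)r)n}\Big)\le q^{o(n)},
$$
because $(1+\varepsilon)(1-\varepsilon/4)\ge1$. In case (i), splitting
only into uncorrelated and correlated terms bounds the same ratio by
$q^{o(n)}(1+q^{(r_\delta-r)n})\le q^{o(n)}$.

In both cases Cauchy's inequality gives
$\Pr(\Delta\le\delta)\ge\Pr(\N_U>0)\ge q^{-o(n)}$.
By (\ref{conc}), this forces $\limsup\E\Delta\le\delta$. \qed

\medskip
When rare pairs are scarce, Theorem 3.1 applies. To obtain condition (A1),
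we first lengthen the code by a large constant factor.

\medskip{\bf Lemma 4.2.}~ {\it
Suppose that, along a universal sequence, there are positive numbers
$\varepsilon\to0$ such that the proportion of $\varepsilon$-rare pairs is
at most $\varepsilon$. Then $q$ is a prime power. Moreover, let
$N\to\infty$ with $N=O(k)$, and fix $\eta>0$. With probability $1-o(1)$,
the encoder $g_N$ maps at least $|M|^{1-\eta}$ messages into a code of
size at most $|M|^{1+\eta}$ which is linear up to relabeling.}

\medskip{\bf Proof.}~
Choose a maximal set ${\cal P}$ of pairs which are not $\varepsilon$-rare
and whose mutual distances exceed $2\varepsilon$. The balls of radius
$\varepsilon$ around them are disjoint, so
$|{\cal P}|\le|M|^{1+\varepsilon}$. For $\bx\in M^2$, let $\bx^*$ be a
nearest element of ${\cal P}$. By maximality, the average of
$\rho(\bx,\bx^*)$ over $M^2$ is at most $3\varepsilon$.

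Fix $\gamma$ satisfying (\ref{gamma}) and small enough that
$4q\gamma N\le\eta k/2$. Let $m=\lceil\lambda k\rceil$, where the constant
$\lambda>16q^2\gamma^{-4}\ln q$ is so large that $m\ge N$. We check that
$A=g_m(M)$ satisfies (A1)--(A3) with probability $1-o(1)$.

Once $\beta\le\gamma^2/(4q)$, Hoeffding's inequality bounds the
probability that some two distinct messages agree in more than
$(\frac1q+\frac{\gamma^2}{2q})m$ coordinates by
$|M|^2\exp(-\gamma^4m/(8q^2))=o(1)$. Outside this event, $g_m$ is
injective and (A1) holds.

For each coordinate $i$, condition (\ref{universal}) gives
$$
 \E\sum_{s\in F}\Big(\frac{|f_i^{-1}(s)|}{|M|}-\frac1q\Big)^2
 \le\beta+\frac1{|M|}=o(1).
$$
Markov's inequality now yields (A2).

For (A3), write $e(\bx)=\{i\in[m]\mid f_i\in C_\bx\}$, and let $\bar\rho$
be the average of $|e(\bx)\,\triangle\,e(\bx^*)|/m$ over $\bx\in M^2$.
Then $\E\bar\rho\le3\varepsilon$, so $\bar\rho\le\sqrt\varepsilon$ with
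probability $1-o(1)$. Fix such an encoder and let $\bx$ be uniform in
$M^2$. Let $h(s)$ denote the entropy of a Bernoulli variable with mean
$s$. By subadditivity and concavity of entropy,
$$
 H\big(e(\bx)\big)\le H(\bx^*)+H\big(e(\bx)\,\triangle\,e(\bx^*)\big)
 \le(1+\varepsilon)k+m\,h(\bar\rho)=k+o(m).
$$

Thus (A1)--(A3) hold, with nonrandom error terms, on events of probability
$1-o(1)$. Theorem 3.1 applies to every sequence of outcomes chosen from
these events. It shows that $q$ is a prime power, and it supplies $I$ and
$V$ with error terms that are uniform over the outcomes.

Finally, choose a uniformly random $N$-subset $R$ of $[m]$, independently
of $g_m$. The restriction of $g_m$ to $R$ has the distribution of $g_N$.
By Chebyshev's inequality, $|R\setminus I|\le4q\gamma N\le\eta k/2$ with
probability $1-o(1)$. Of the $q^{k-o(k)}$ messages supplied by
Theorem 3.1, at least a proportion $q^{-\eta k/2}$ then have the same
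encoding on $R\setminus I$. Their encodings on $R$ lie in the product of
this single word with the projection of $V$ onto $R\cap I$. That product
is linear up to relabeling and has at most $q^{k+o(k)}$ elements. \qed

\medskip{\bf Proof of Theorem 4.1.}~
The case $r<\frac12r_\delta$ follows from (\ref{first}). If $q$ is a prime
power, put $\theta_q=1$. Otherwise, there is an $\varepsilon_q\in(0,1]$
such that in every $\varepsilon_q$-universal family with
$k\ge1/\varepsilon_q$, the proportion of $\varepsilon_q$-rare pairs
exceeds $\varepsilon_q$. Indeed, counterexamples for
$\varepsilon=1,\frac12,\frac13,\ldots$ would form a universal sequence
contradicting Lemma 4.2. In this case put $\theta_q=1-\varepsilon_q/4$.

If $r>\theta_qr_\delta$, choose $\delta'\in(0,\delta)$ with
$r\ge\theta_qr_{\delta'}$. Lemma 4.1 gives $\limsup\E\Delta\le\delta'$.
By (\ref{conc}), $\Pr(\Delta>\delta)$ is exponentially small. \qed

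\medskip{\bf Proof of Theorem 4.2.}~
Assume (a). It suffices to prove (b) for the subensemble, so we may assume
that $\E\Delta\to\delta_r$. For each fixed $\varepsilon\in(0,1]$, the
proportion of $\varepsilon$-rare pairs tends to zero. Otherwise we could
apply Lemma 4.1(ii) along a subsequence, with some $\delta<\delta_r$
satisfying $r\ge(1-\varepsilon/4)r_\delta$, and contradict
$\E\Delta\to\delta_r$. Letting $\varepsilon$ tend to zero slowly, we
obtain the hypothesis of Lemma 4.2. That lemma with $N=\ell n$ gives (b).

Assume (b), and fix $\eta\in(0,1)$. If $\rho(\bx,\by)>\eta$, then $\bx$
and $\by$ have the same agreement pattern under $g_{\ell n}$ with
probability at most $(1-\eta)^{\ell n}$. Choose $\ell$ so that
$|M|^4(1-\eta)^{\ell n}\to0$. For large $n$, we can fix an outcome of
$g_{\ell n}$ in which no such coincidence occurs and for which a code $V$
as in (b) exists. Put $M'=g_{\ell n}^{-1}(V)$. Classify the pairs of
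distinct messages in $M'$ by the difference of their relabeled encodings.
There are at most $|M|^{1+\eta}$ classes. Pairs in one class have the same
pattern, so each class has $\rho$-diameter at most $\eta$.

Let $\eta$ tend to zero slowly. The sets $M'$ then define a full-rate
subensemble. Choose one representative from each class and draw a fresh
encoder $g_n$. Let $0<\delta<\delta'<\delta_r$. By (\ref{binom}), the
probability that some representative has distance at most $\delta'n$ is at
most $q^{(r-r_{\delta'})n+o(n)}=o(1)$. The probability that the pattern of
some pair differs from that of its representative in at least
$(\delta'-\delta)n$ coordinates is at most
$$
 |M|^2\,2^n\,\eta^{(\delta'-\delta)n}=o(1).
$$
So the subensemble has $\Delta>\delta$ with probability $1-o(1)$, for
every $\delta<\delta_r$. Together with Lemma 4.1(i), this gives
$\E\Delta\to\delta_r$. \qed

\medskip
Random linear codes attain the GV-bound
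\cite[Corollary 3.1 and Remark 3.3]{FLLSX}. Combining this with
Theorem 4.1 answers the question of the introduction.

\medskip{\bf Corollary 4.1.}~ {\it
Let $r\in(0,1)$. A universal ensemble of rate $r$ over $q$ symbols which
attains the GV-bound exists if and only if $q$ is a prime power.}

\medskip{\bf Remark 4.1.}~
Over a finite field, every threshold between $\frac12r_\delta$ and
$r_\delta$ occurs. Let $M$ be the product of $F^{k_1}$ with the set of
standard basis vectors of $F^{q^{k_2}}$, and let $f$ be a uniformly random
linear form. Then $k=k_1+k_2$ and $|M-M|=q^{k_1+2k_2+O(1)}$.
Non-proportional nonzero differences have independent uniform encodings.
So the inequalities of Markov and Chebyshev place the threshold at
$(k_1+2k_2)/n=r_\delta$. If $k_2/k\to\lambda\in[0,1]$, this is the rate
$r_\delta/(1+\lambda)$.

\medskip{\bf Remark 4.2.}~
Half the GV-bound can be exceeded over every alphabet. We give two
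constructions.

$\bullet$~ Let $p$ be the least prime divisor of $q$. Take
$F={\mathbb Z}/q{\mathbb Z}$, $M=\{0,\ldots,p-1\}^d$ and
$f(a)=\sum_j\xi_ja_j$, with the $\xi_j$ independent and uniform in $F$.
Every nonzero difference of messages has an entry which is a unit, so the
family is $0$-universal. There are at most $(2p-1)^d$ differences, and a
union bound over them gives
$$
 \theta_q\ge\frac{\log p}{\log(2p-1)}\ge\log_32>0.63.
$$

$\bullet$~ Let $P$ be a large prime and $M={\mathbb Z}/P{\mathbb Z}$. In a
variant of the construction of \cite{CW}, put
$f(a)=\lfloor q\,((\xi a+\zeta)\bmod P)/P\rfloor$, with $\xi,\zeta$
independent and uniform in $M$. This family is $(1/P)$-universal.
A collision forces $\xi(a-b)$ to be congruent to an integer of absolute
value less than $P/q$. That event depends only on $a-b$ and has
probability at most $2/q+1/P$. By a union bound over the differences,
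$\Pr(\Delta>\delta)\to1$ whenever $1-\delta>2/q$ and
$r<D_q(1-\delta\Vert2/q)$. Letting $\delta\to0$ gives
$\theta_q\ge1-\log_q2$.

\medskip{\bf Remark 4.3.}~
Theorem 4.1 restricts a way of sampling codes. Codes meeting the GV-bound
exist over every alphabet by \cite{Gil}, but the greedy construction does
not draw the coordinates independently. Nor does expurgation, in which
messages are discarded after the encoder has been seen.

\section{Conclusion}

We have studied random codes whose coordinates are independent samples
from an asymptotically universal hash family. Their thresholds lie between
the two values $\frac12r_\delta$ and $r_\delta$ of \cite{FLLSX}, and the
upper value is rigid. It can be reached only when the alphabet size is a
prime power, and then only by ensembles which are approximately linear in
the sense of Theorem 4.2. For every other alphabet, a fixed fraction of
the GV-bound is lost at all relative distances.

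Two questions remain open. The first is the least admissible value of
$\theta_q$; for $q=6$ we know only that it lies in $[\log_32,1)$. The
second concerns Theorem 4.2(b), where the linear structure may depend on
the outcome of the encoder. We do not know whether one structure on a
full-rate set of messages can be fixed in advance so that most maps of the
hash family are close to relabeled linear maps.

\begin{thebibliography}{99}

\bibitem{BF} A. Barg, G.D. Forney,
``Random codes: minimum distances and error exponents'',
{\it IEEE Trans. Inform. Theory}, vol.48, pp.2568-2573, 2002.

\bibitem{CW} J.L. Carter, M.N. Wegman,
``Universal classes of hash functions'',
{\it J. Comput. System Sci.}, vol.18, pp.143-154, 1979.

\bibitem{C} G. Como,
``Group codes outperform binary-coset codes on nonbinary symmetric
memoryless channels'',
{\it IEEE Trans. Inform. Theory}, vol.56, pp.4321-4334, 2010.

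\bibitem{ES} G. Elekes, M. Sharir,
``Incidences in three dimensions and distinct distances in the plane'',
{\it Combin. Probab. Comput.}, vol.20, pp.571-608, 2011.

\bibitem{FLLSX} Y. Fan, S. Ling, H. Liu, J. Shen, C. Xing,
``Cumulative distance enumerators of random codes and their thresholds'',
arXiv:1212.5679, 2012.

\bibitem{Fo} G.D. Forney,
``On the Hamming distance properties of group codes'',
{\it IEEE Trans. Inform. Theory}, vol.38, pp.1797-1801, 1992.

\bibitem{Fr} A.M. Frieze,
``On the independence number of random graphs'',
{\it Discrete Math.}, vol.81, pp.171-175, 1990.

\bibitem{Gil} E.N. Gilbert,
``A comparison of signalling alphabets'',
{\it Bell Sys. Tech. Journal}, vol.31, pp.504-522, 1952.

\bibitem{GGMT} W.T. Gowers, B. Green, F. Manners, T. Tao,
``Marton's conjecture in abelian groups with bounded torsion'',
arXiv:2404.02244, 2024.

\bibitem{GM} V. Guruswami, J. Mosheiff,
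``Punctured low-bias codes behave like random linear codes'',
arXiv:2109.11725, 2021.

\bibitem{He} H.A. Helfgott,
``Growth in groups: ideas and perspectives'',
{\it Bull. Amer. Math. Soc.}, vol.52, pp.357-413, 2015.

\bibitem{McD} C. McDiarmid,
``On the method of bounded differences'',
in {\it Surveys in Combinatorics}, Cambridge University Press,
pp.148-188, 1989.

\bibitem{Mu} B. Murphy,
``Group action combinatorics'', arXiv:1907.13569, 2019.

\bibitem{P} J.N. Pierce,
``Limit distribution of the minimum distance of random linear codes'',
{\it IEEE Trans. Inform. Theory}, vol.13, pp.595-599, 1967.

\bibitem{T} T. Tao,
``Product set estimates for non-commutative groups'',
{\it Combinatorica}, vol.28, pp.547-594, 2008; arXiv:math/0601431.

\bibitem{V} R.R. Varshamov,
``Estimate of the number of signals in error-correcting codes''
(in Russian), {\it Dokl. Akad. Nauk SSSR}, vol.117, pp.739-741, 1957.

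\end{thebibliography}
\end{document}
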